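\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newcommand{\DTV}{D_{TV}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\pagestyle{plain}

\title{Slow Modes and Optimal Ancestors\\ for Band-Limited Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discretized Approximate Ancestral Sampling draws one of $K$ ancestors from a
Fourier basis density with $N$ frequencies, and may then refine the draw by
Langevin dynamics. These densities can have arbitrarily deep valleys, so the
dynamics have no uniform spectral gap. We ask how many ancestors make the
Langevin diffusion converge for every such density, and how fast it can then
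converge. Exactly $N$ ancestors are needed. For $K\ge N\ge2$, the best
exponential rate that can be guaranteed is $(K+1)(K+1-N)$. This value is exact
over the extreme points of the model. Over the whole model it is correct
within a factor of $12$, and the factor tends to $1$ as $K/N\to\infty$. The
reason is a spectral counterpart of the Nyquist criterion: a band-limited
density has at most $N$ slow modes, and the $j$th eigenvalue after them is at
least $j(j+2N)/48$. For extreme densities we obtain the sharp bound
$j(j+2N)/4$. We assume nothing about the minimum of the density or the
position of its zeros.
\end{abstract}

\section{Introduction}

The Fourier Basis Density Model (FBM) \cite{fbm} describes a distribution on
the circle by a non-negative trigonometric polynomial $p$ of degree at most
$N$. To sample from it, De la Fuente, Singh and Ball\'e \cite{daas} proposed
Discretized Approximate Ancestral Sampling (DAAS). Their method draws an
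\emph{ancestor} from a grid of $K$ points and adds noise, with total variation
error $O(N^3/K^2)$. An optional last step runs a Langevin chain. The support
given for this step is experimental, together with the general convergence
theory of Markov chains.

That theory gives no guarantee in terms of $N$. The Langevin diffusion takes
arbitrarily long to cross a deep valley of $p$, and it never crosses a zero.
Suppose, for instance, that $p$ has degree two, with zeros at a point $c$ off
the grid and at $c+\eta$. As $\eta\to0$, the arc between the zeros has mass
$O(\eta^5)$ under $p$, but mass of order $\eta$ under the piecewise linear
output of DAAS. Diffusion never removes this error.

The ancestors must therefore do the part of the work that the diffusion
cannot. This raises the question studied here. \emph{If the ancestors and
their probabilities may be adapted to $p$, how many are needed for the
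diffusion to converge to $p$, and what rate do $K$ of them buy?}

The answer depends on how many slow modes a band-limited density can have. We
show that there are at most $N$, and that the rest of the spectrum obeys a
lower bound depending only on $N$. Ancestors that form a quadrature rule for
the lowest modes remove these modes from the error. As one consequence, $2N$
ancestors and a diffusion time of order $N^{-2}\log(N/\varepsilon)$ give total
variation error $\varepsilon$ for every FBM. The same ancestors work for all
$\varepsilon$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model}
sets up the model and the diffusion. Section~\ref{sec:main} states the
results, and Section~\ref{sec:examples} works out three examples. The proofs
are in the appendices.

\section{Related work}
\label{sec:related}

\textbf{Higher-order spectral gaps.} A mixture of $k$ distributions that each
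satisfy a Poincar\'e inequality has at most $k$ slow modes \cite{glr}.
Koehler, Lee and Vuong \cite{klv} showed that a chain with $k$ slow modes
quickly reaches error $\varepsilon$ when started from
$\tilde O(k/\varepsilon^2)$ independent samples of the target; see also
\cite{hmrw}, and \cite{ais} for a recent use of such gaps in annealing. We
take from \cite{klv} the idea of balancing the initial law against the slow
eigenfunctions. In these works the gap is assumed, or comes from a mixture or
well structure. Here it is derived from the bandwidth alone. Our ancestors are
chosen with knowledge of $p$, which is why their number need not depend on
$\varepsilon$.

\textbf{Eigenvalue comparison.} Comparing $p$ with the uniform density loses a
factor $\min p/\max p$, which can be zero. Curvature methods \cite{bgl,milman}
need a lower bound on $-(\log p)''$, and the FBM has no uniform one. They do
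apply between consecutive zeros when all roots of $p$ are real. There the
Lichnerowicz bound gives the case $j=1$ of Theorem~\ref{thm:spectrum}(2).
However, they treat the $N$ arcs separately, and so bound the $N$th positive
eigenvalue only by a multiple of $N$. The sharp bound is $3N^2/4$.

\textbf{Quadrature.} Gaussian quadrature for Chebyshev systems is classical
\cite{ks}. Roustant, L\"uthen and Gamboa \cite{rlg} applied it to Langevin
eigenfunctions of positive densities on an interval. We adapt this to
densities with zeros, using Liouville's proof of Sturm's theorem on sums of
eigenfunctions \cite{bh}.

\textbf{Function theory.} Our first spectral estimate uses the outer factor of
$p$, as in the theory of Bernstein--Szeg\H{o} weights \cite{szego}. The second
uses the touching-point argument of Jack \cite{jack}, in the form developed
for Riccati equations by Miller and Mocanu \cite{mm}. We do not know of an
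earlier use of either tool to count Langevin eigenvalues.

\section{The model and its diffusion}
\label{sec:model}

We work on $\mathbb{R}/2\pi\mathbb{Z}$. On the domain $[-1,1)$ of
\cite{daas}, all eigenvalues and rates are multiplied by $\pi^2$. Let $\PN$ be
the set of probability densities that are trigonometric polynomials of degree
at most $N$. By the Fej\'er--Riesz theorem, these are exactly the FBM
densities. We call $p\in\PN$ \emph{extreme} if
\begin{equation}
p(x)\propto\prod_{i=1}^{N}\sin^2\frac{x-x_i}{2}
\label{eq:extreme}
\end{equation}
for real $x_i$, not necessarily distinct. These densities are the extreme
points of the convex set $\PN$.

The Langevin chains used in \cite{daas} discretize the diffusion
\begin{equation}
dX_t=(\log p)'(X_t)\,dt+\sqrt2\,dW_t ,
\label{eq:sde}
\end{equation}
whose generator is $Lf=(pf')'/p$. Write $\|f\|_p^2=\int|f|^2p\,dx$. The
eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ of $-L$ are
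\begin{equation}
\lambda_k(p)=\inf_{\dim V=k+1}\ \max_{0\ne f\in V}
\frac{\|f'\|_p^2}{\|f\|_p^2},
\label{eq:minmax}
\end{equation}
where $V$ ranges over spaces of trigonometric polynomials. Let
$f_0,f_1,\ldots$ be corresponding real orthonormal eigenfunctions.

If $p$ has $n\ge1$ distinct zeros, then $n\le N$, and the zeros cut the circle
into $n$ open arcs, which we call \emph{cells}. The diffusion stays in its
cell. The spectrum is the union of the spectra of the cells, and the
eigenvalue $0$ has multiplicity $n$. Appendix~\ref{app:basic} collects these
standard facts.

An \emph{ancestor distribution of size $K$} is a probability measure $\alpha$
on at most $K$ points of $\{p>0\}$. Let $q_t$ be the law of $X_t$ when
$X_0\sim\alpha$. We define $R_K(p)$ as the supremum of all $r\ge0$ such that
\begin{equation}
\DTV(p,q_t)=O(e^{-rt})\qquad(t\to\infty)
\end{equation}
for some ancestor distribution of size $K$.

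\section{Langevin sampling from quadrature ancestors}
\label{sec:main}

\subsection{Counting the slow modes}

For $j\ge0$, put
\begin{equation}
\mu_j=\frac{j(j+2N)}{4}.
\end{equation}

\begin{theorem}
\label{thm:spectrum}
Let $N\ge1$, $j\ge1$ and $k=N-1+j$.
\begin{enumerate}
\item Every $p\in\PN$ satisfies
\begin{equation}
\lambda_k(p)\ge\max\Bigl\{\frac{\mu_j}{12},\
\Bigl(\Bigl\lceil\frac k2\Bigr\rceil-\frac N2\Bigr)^2\Bigr\}.
\label{eq:general}
\end{equation}
\item Every extreme $p$ satisfies $\lambda_k(p)\ge\mu_j$.
\item The infimum of $\lambda_k(p)$ over extreme $p$ equals $\mu_j$.
\end{enumerate}
\end{theorem}

The three parts are proved in Appendices~\ref{app:general}, \ref{app:extreme}
and \ref{app:sharp}. No bound is possible for $k<N$, since $\lambda_{N-1}=0$
when $p$ has $N$ distinct zeros. The theorem thus determines
$\inf_{p\in\PN}\lambda_k(p)$ within a factor of $12$ for every $k$ and $N$.

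The uniform density has $\sqrt{\lambda_k}=\lceil k/2\rceil$. So the second
term of \eqref{eq:general} says that a weight of bandwidth $N$ lowers no
eigenfrequency by more than $N/2$, however close to zero the weight comes.

\subsection{Choosing the ancestors}

Each ancestor has a position and a probability, so it can cancel about two
modes.

\begin{prop}
\label{prop:quadrature}
Let $K\ge N$ and $p\in\PN$. If $p$ has $n\ge1$ distinct zeros, then
$R_K(p)\ge\lambda_{2K+1-n}(p)$. If $p>0$, then $R_K(p)\ge\lambda_{2K-1}(p)$.
\end{prop}

The proof is in Appendix~\ref{app:quadrature}. The ancestors are the nodes of
a Gaussian quadrature rule for the lowest eigenfunctions, and their
probabilities are its weights. The rule is computed once per model. Each
sample is then obtained by drawing an ancestor and running \eqref{eq:sde}.

\subsection{Bounds for the rate of convergence}

\begin{theorem}
\label{thm:rate}
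Let $N\ge2$ and $R^\ast=(K+1)(K+1-N)$.
\begin{enumerate}
\item If $K<N$, there is a $p\in\PN$ with $\DTV(p,q_t)\ge1-K/N$ for all $t$
and all ancestor distributions of size $K$.
\item If $K\ge N$, then
\begin{equation}
\inf_{p\ \mathrm{extreme}}R_K(p)=R^\ast .
\end{equation}
\item If $K\ge N$, then
\begin{equation}
\max\Bigl\{\frac{R^\ast}{12},\bigl(K-N+\tfrac12\bigr)^2\Bigr\}
\le\inf_{p\in\PN}R_K(p)\le R^\ast .
\end{equation}
Moreover, $R_K(p)\ge(K-N/2)^2$ whenever $p>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The ratio of the two bounds in
part~3 tends to $1$ as $K/N\to\infty$. For positive densities, the last bound
is at least $R^\ast$ throughout the range $N\le K\le N^2/8$.

The constant hidden in the definition of $R_K(p)$ may depend on $p$. This
dependence can be removed at the cost of a constant factor in the rate.

\begin{theorem}
\label{thm:uniform}
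Let $K\ge N\ge1$. Every $p\in\PN$ has an ancestor distribution of size $K$
such that, for all $t\ge0$,
\begin{equation}
\DTV(p,q_t)\le2\sqrt{K+1-N}\;e^{-((K+1)^2-N^2)t/48}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. With the minimal number $K=N$ of
ancestors, the error is at most $2e^{-Nt/24}$. With $K=2N$, it is at most
$2\sqrt{N+1}\,e^{-N^2t/16}$. By Theorem~\ref{thm:rate}, both exponents have
the best possible order. Doubling the minimal number of ancestors therefore
improves the worst-case rate by a factor of order $N$.

\section{Examples}
\label{sec:examples}

\subsection{No zeros}
For the uniform density, $K$ equally spaced ancestors cancel all nonzero
frequencies below $K$, which gives the rate $K^2$.

\subsection{Equally spaced zeros}
Let $p\propto\sin^2(Nx/2)$. On each cell, the eigenfunctions are the Chebyshev
polynomials $U_i(\cos(Nx/2))$, with eigenvalues $i(i+2)N^2/4$. Hence
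Theorem~\ref{thm:spectrum}(2) is an equality whenever $N$ divides $j$. If $N$
divides $K$, Gauss--Chebyshev quadrature with $K/N$ nodes per cell gives the
rate $K(K+N)$. This rule is the DAAS ancestor distribution on a grid of $K+N$
points that passes through the zeros.

\subsection{Clustered zeros}
The worst extreme densities are
\begin{equation}
p_\eta(x)\propto\prod_{i=0}^{N-1}\sin^2\frac{x+i\eta}{2},\qquad\eta\to0,
\label{eq:cluster}
\end{equation}
where $i$ is an integer index. Each of the $N-1$ short cells uses up an
ancestor, leaving only $K+1-N$ for the long cell. Table~\ref{tab:rates}
compares the three cases.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Density} & $K=N$ & $K=2N$\\
\midrule
Uniform & $N^2$ & $4N^2$\\
Equally spaced zeros & $2N^2$ & $6N^2$\\
Clustered zeros, $\eta\to0$ & $N+1$ & $(N+1)(2N+1)$\\
\bottomrule
\end{tabular}
\caption{Exponential rates obtained from $K$ quadrature ancestors.}
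\label{tab:rates}
\end{table}

\section{Conclusion}

The bandwidth of a density controls its whole Langevin spectrum, apart from
$N$ modes. As a result, $N$ ancestors are necessary and sufficient for
convergence, and $K\ge N$ ancestors give a worst-case rate of order
$(K+1)(K+1-N)$.

Two matters remain open. First, we expect that $R^\ast$ is the exact infimum
over all of $\PN$, but we have proved exactness only over the extreme
densities. Theorem~\ref{thm:spectrum}(2) itself does not extend unchanged: for
$N=2$, the uniform density has $\lambda_2=1<\mu_1$. Second, our results
concern the diffusion in continuous time. We have not bounded the error of
discretizing it, or the cost of computing the ancestors.

\begin{thebibliography}{99}
\bibitem{fbm} A. De la Fuente, S. Singh, and J. Ball\'e, ``Fourier basis
density model,'' arXiv:2402.15345, 2024.
\bibitem{daas} A. De la Fuente, S. Singh, and J. Ball\'e, ``Discretized
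approximate ancestral sampling,'' arXiv:2505.06098, 2025.
\bibitem{glr} R. Ge, H. Lee, and A. Risteski, ``Beyond log-concavity: Provable
guarantees for sampling multi-modal distributions using simulated tempering
Langevin Monte Carlo,'' arXiv:1710.02736, 2017.
\bibitem{klv} F. Koehler, H. Lee, and T.-D. Vuong, ``Efficiently learning and
sampling multimodal distributions with data-based initialization,''
arXiv:2411.09117, 2024.
\bibitem{hmrw} B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu, ``Weak
Poincar\'e inequalities, simulated annealing, and sampling from spherical spin
glasses,'' preprint, 2024.
\bibitem{ais} A. Agarwal, G. Iyer, A. Jameson, S. Son, and W. Wimmer,
``Convergence of Langevin AIS for multimodal distributions,''
arXiv:2604.17526, 2026.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry
of Markov Diffusion Operators}. Springer, 2014.
\bibitem{milman} E. Milman, ``Spectral estimates, contractions and
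hypercontractivity,'' arXiv:1508.00606, 2015.
\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With
Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{rlg} O. Roustant, N. L\"uthen, and F. Gamboa, ``Spectral
decomposition of $H^1(\mu)$ and Poincar\'e inequality on a compact interval:
Application to kernel quadrature,'' \emph{J. Approx. Theory}, 2024.
\bibitem{bh} P. B\'erard and B. Helffer, ``Sturm's theorem on zeros of linear
combinations of eigenfunctions,'' \emph{Expo. Math.}, vol.~38, 2020.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. AMS,
1975.
\bibitem{jack} I. S. Jack, ``Functions starlike and convex of order
$\alpha$,'' \emph{J. London Math. Soc. (2)}, vol.~3, 1971.
\bibitem{mm} S. S. Miller and P. T. Mocanu, \emph{Differential Subordinations:
Theory and Applications}. Marcel Dekker, 2000.
\bibitem{mckean} H. P. McKean, ``Elementary solutions for certain parabolic
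partial differential equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~82,
1956.
\bibitem{schm} K. Schm\"udgen, \emph{The Moment Problem}. Springer, 2017.
\end{thebibliography}

\appendices

\section{Properties of the diffusion}
\label{app:basic}

\subsection{Cells and eigenfunctions}
The Dirichlet form of \eqref{eq:sde} is the closure of $\|f'\|_p^2$ on
trigonometric polynomials. Appendix~\ref{app:general} uses only
\eqref{eq:minmax} and shows that $\lambda_k\to\infty$, so the spectrum is
discrete.

Every zero of $p$ has an even order $2m\ge2$. A cutoff that rises linearly
from $0$ to $1$ between distances $\delta$ and $2\delta$ from the zero has
energy $O(\delta)$. Hence the form is a direct sum over the cells, and its
domain contains every function that is smooth on a closed cell and zero
elsewhere. We regard a closed cell as an interval with two endpoints, even if
$n=1$. Since $1/p$ is not integrable at a zero, the diffusion never reaches
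one.

At an endpoint of a cell, the equation $(pf')'+\lambda pf=0$ has a regular
singular point with exponents $0$ and $1-2m$. Solutions with the second
exponent have infinite energy. So every eigenfunction of the cell is analytic
on the closed cell and nonzero at its endpoints. Its zeros are simple.

The transition density with respect to $p(y)\,dy$ is
$\sum_ke^{-\lambda_kt}f_k(x)f_k(y)$. This series converges for $t>0$ and
$x,y\in\{p>0\}$ \cite{mckean}. If $\alpha$ gives each cell its correct mass
(no condition when $p>0$), then Cauchy--Schwarz and Parseval give
\begin{equation}
4\DTV(p,q_t)^2\le\sum_{\lambda_k>0}e^{-2\lambda_kt}
\Bigl(\int f_k\,d\alpha\Bigr)^2<\infty .
\label{eq:chi}
\end{equation}

\subsection{Zeros of sums of eigenfunctions}
\begin{property}
\label{prop:cheb}
A nonzero combination of the first $\ell$ eigenfunctions of a cell has at most
$\ell-1$ zeros on the closed cell. If $p>0$, a nonzero combination of
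$f_0,\ldots,f_{2K-2}$ has at most $2K-2$ zeros on the circle.
\end{property}

\begin{IEEEproof}
For a single eigenfunction this is Courant's nodal bound, together with the
fact that the number of zeros on the circle is even. Let $F$ be a nonconstant
combination with $Z\ge1$ distinct zeros. On a cell, $pF'$ vanishes at both
endpoints and, by Rolle's theorem, at $Z-1$ interior points. On the circle it
vanishes at $Z$ points. In both cases $LF$ has at least $Z$ zeros, and by
induction so does $L^rF$ for every $r$.

Let $\lambda$ be the largest eigenvalue present in $F$. Then
$(-\lambda)^{-r}L^rF$ converges in $C^1$ to an eigenfunction for $\lambda$.
Its zeros are simple and are not endpoints, so there are at least $Z$ of them.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:spectrum}(1)}
\label{app:general}

Fix $s>\sqrt{\lambda_k(p)}$. By \eqref{eq:minmax}, there is a complex space
$V$ of trigonometric polynomials, of dimension $N+j$, with
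$\|f'\|_p<s\|f\|_p$ for all nonzero $f\in V$. This remains true if a small
constant is added to $p$, so we may assume $p>0$. It suffices to bound $s^2$
below by the right side of \eqref{eq:general}.

\subsection{Removing $N$ frequencies}
Write $z=e^{ix}$ and $\gamma=N/2$. By Fej\'er--Riesz, $p(x)=|A(z)|^2$ for a
polynomial $A$ of degree $N'\le N$ whose roots $b_l$ lie outside the closed
unit disk. Put
\begin{equation}
G(z)=\gamma-\frac{zA'(z)}{A(z)}
=\frac{N-N'}2+\frac12\sum_{l=1}^{N'}\frac{b_l+z}{b_l-z}.
\end{equation}
Then $G$ is analytic with $\re G>0$ on the closed disk, and $G(0)=\gamma$. Let
$\tilde A$ and $\tilde G$ be obtained by conjugating the Taylor coefficients
of $A$ and $G$. They have the same properties, and $p(x)=|\tilde A(1/z)|^2$.

Let $m_+=\lfloor N/2\rfloor+1$ and $m_-=\lceil N/2\rceil$. Exactly $N$
integers lie strictly between $-m_-$ and $m_+$. So $V$ has a subspace $V_0$ of
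dimension $j$ whose elements have the form
\begin{equation}
f=z^{m_+}\phi_+(z)+z^{-m_-}\phi_-(1/z)
\end{equation}
with polynomials $\phi_\pm$. The frequencies of the two summands differ by at
least $N+1$. Since $p$ has degree at most $N$, the summands are orthogonal in
$L^2(p)$, and so are their derivatives.

Put $h=(h_+,h_-)=(A\phi_+,\tilde A\phi_-)$. This lies in $H^2\oplus H^2$,
where the Hardy space $H^2$ carries the norm of $L^2(dx)$. We have
\begin{equation}
A\,(m_+\phi_++z\phi_+')=zh_+'+(m_+-\gamma)h_++Gh_+,
\end{equation}
and likewise for $h_-$. Therefore
\begin{equation}
\|f\|_p=\|h\|,\quad\|f'\|_p=\|Bh\|,\quad B=\Xi+\Gamma .
\end{equation}
Here $\Gamma$ is multiplication by $(G,\tilde G)$, and $\Xi$ multiplies the
monomial $z^r$ in the two components by $r+m_\pm-\gamma$. With multiplicity,
the eigenvalues of $\Xi$ are the numbers $|\xi|$, $\xi\in\mathbb{Z}+\gamma$.

Let $W$ be the $j$-dimensional image of $V_0$ under $f\mapsto h$. Since
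$\re\langle\Gamma h,h\rangle\ge0$, every $h\in W$ satisfies
\begin{equation}
\|Bh\|\le s\|h\|,\qquad\langle\Xi h,h\rangle\le s\|h\|^2 .
\label{eq:W}
\end{equation}
So $s$ is at least the $j$th smallest eigenvalue of $\Xi$, that is,
\begin{equation}
s\ge\lceil k/2\rceil-N/2\ge(j-1)/2 .
\label{eq:first}
\end{equation}
This gives the second term of \eqref{eq:general}.

\subsection{A determinant inequality}
Let $\Pi_\tau$ be the spectral projection of $\Xi$ onto $[0,\tau)$.
Multiplication by an analytic function never lowers the degree of a monomial,
so $\Pi_\tau\Gamma=\Pi_\tau\Gamma\Pi_\tau$. Put $a=2s$, and let $E$ be the
finite-dimensional range of $\Pi_a$. On $E$ we have
$a-\Xi=\int_0^a\Pi_\tau\,d\tau$. Hence, for $v\in E$,
\begin{equation}
\re\langle\Gamma v,(a-\Xi)v\rangle
=\int_0^a\re\langle\Gamma\Pi_\tau v,\Pi_\tau v\rangle\,d\tau\ge0 .
\label{eq:accretive}
\end{equation}

Define the following operators on $E$:
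\begin{equation}
B_a=\Pi_aB\Pi_a,\quad C=B_a+a-\Xi,\quad M=a^2-\Xi^2 .
\end{equation}
Expand $\|Cv\|^2$, and use \eqref{eq:accretive} together with
$2\Xi(a-\Xi)+(a-\Xi)^2=M$. This gives
\begin{equation}
C^\ast C\succeq B_a^\ast B_a+M .
\end{equation}
In the monomial basis, $B_a$ and $C$ are triangular, with diagonal entries
$|\xi|+\gamma$ and $a+\gamma$ respectively. The positive semidefinite matrix
$S=(B_a^{-1})^\ast MB_a^{-1}$ therefore satisfies
\begin{equation}
\det(I+S)\le\frac{|\det C|^2}{|\det B_a|^2}
=\prod_{|\xi|<a}\Bigl(\frac{a+\gamma}{|\xi|+\gamma}\Bigr)^2,
\label{eq:det}
\end{equation}
where $\xi$ ranges over $\mathbb{Z}+\gamma$.

Now let $h\in W$ and $v=\Pi_ah$, so that $B_av=\Pi_aBh$. For all real $\xi$ we
have $(a^2-\xi^2)_+\ge a(a-|\xi|)$. With \eqref{eq:W}, this gives
\begin{equation}
\langle Mv,v\rangle\ge a\langle(a-\Xi)h,h\rangle
\ge2s^2\|h\|^2\ge2\|B_av\|^2 .
\end{equation}
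In particular $\Pi_a$ is injective on $W$, and $S$ has at least $j$
eigenvalues that are at least $2$. Thus
\begin{equation}
3^j\le\det(I+S).
\label{eq:three}
\end{equation}

Let $e_N=1$ for even $N$ and $e_N=0$ for odd $N$. Summing an arithmetic
progression and completing the square gives
$\sum_\xi(a-|\xi|)_+\le a^2+e_N/4$. Taking logarithms in \eqref{eq:det} and
\eqref{eq:three}, we find
\begin{equation}
j\le j\log3\le\frac2\gamma\sum_\xi(a-|\xi|)_+\le\frac{16s^2+e_N}{N}.
\end{equation}
Consequently,
\begin{equation}
48s^2\ge j(j+2N)+j(N-j)-3e_N .
\label{eq:second}
\end{equation}

\subsection{Combining the two bounds}
We must show that $48s^2\ge j(j+2N)$. If $j\ge\max\{N,2\}$, then
\eqref{eq:first} gives
\begin{equation}
48s^2\ge12(j-1)^2\ge3j^2\ge j(j+2N).
\end{equation}
Otherwise $j<N$ or $j=N=1$. Then \eqref{eq:second} suffices if $N$ is odd. It
also suffices if $N\ge4$, because $j(N-j)\ge N-1\ge3$.

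Only $N=2$, $j=1$ remains, where we need $48s^2\ge5$. This is clear if
$s>1/2$. If $s\le1/2$, the product in \eqref{eq:det} has the single factor
$\xi=0$. Then $3\le(1+2s)^2$, so $s>1/3$ and again $48s^2>5$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:spectrum}(2)}
\label{app:extreme}

Let $p$ be as in \eqref{eq:extreme}. Fix $\lambda>0$, and define $\kappa>0$ by
$\kappa(\kappa+N)=\lambda$. We prove that
\begin{equation}
\#\{r:0<\lambda_r<\lambda\}\le2\kappa .
\label{eq:count}
\end{equation}
If $\lambda<\mu_j$, then $2\kappa<j$. So \eqref{eq:count} shows that the $j$th
positive eigenvalue is at least $\mu_j$. Since at most $N$ eigenvalues are
zero, the claim follows.

We study the equation satisfied by the flux $y=pf'$ of a solution of
$-Lf=\lambda f$, namely
\begin{equation}
(y'/p)'+\lambda y/p=0 .
\label{eq:flux}
\end{equation}
One solution, defined in the unit disk, will control the oscillation on all
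cells at once.

\subsection{A solution with increasing phase}
Put $b_l=e^{ix_l}$ and $G(z)=\frac12\sum_{l=1}^N(b_l+z)/(b_l-z)$. Then
$\re G>0$ in the open disk, $G(0)=N/2$, and $G(e^{ix})=ip'(x)/(2p(x))$. With
$D=z\,d/dz$, equation \eqref{eq:flux} becomes
\begin{equation}
D^2y+2G\,Dy=\lambda y .
\label{eq:disk}
\end{equation}
Its only singular point in the disk is $z=0$. This point is regular, with
exponents $\kappa$ and $-\kappa-N$. The larger exponent gives a solution
$z^\kappa u(z)$, with $u$ analytic in the disk and $u(0)=1$. The meromorphic
function $\Omega=\kappa+zu'/u$ satisfies
\begin{equation}
z\Omega'+\Omega^2+2G\Omega=\lambda,\qquad\Omega(0)=\kappa .
\label{eq:riccati}
\end{equation}

We claim that $\Omega$ is analytic with $\re\Omega>0$ in the whole disk.
Otherwise, let $r_0<1$ be the largest radius for which this holds in
$|z|<r_0$. Then there is a point $z_0$ with $|z_0|=r_0$ at which $\Omega$ has
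a pole or is purely imaginary.

A pole is a zero of $u$, and it forces $\re\Omega(\rho z_0)\to-\infty$ as
$\rho\uparrow1$. So there is no pole on $|z|=r_0$, and $\Omega(z_0)=i\tau$
with $\tau$ real. The function $\re\Omega$ attains its minimum over
$|z|\le r_0$ at $z_0$. Its tangential derivative there vanishes, and its
radial derivative is not positive. This means that $z_0\Omega'(z_0)$ is real
and at most $0$. By \eqref{eq:riccati},
\begin{equation}
2i\tau\,G(z_0)=\lambda+\tau^2-z_0\Omega'(z_0)>0 .
\end{equation}
Hence $\tau\ne0$ and $G(z_0)$ is purely imaginary. This contradicts $\re G>0$,
and proves the claim.

The coefficients of \eqref{eq:disk} are analytic across each cell, so $u$
extends analytically across each cell. It has no zero there, by the same radial
argument. Thus $Y(x)=e^{i\kappa x}u(e^{ix})$ is a nonvanishing solution of
\eqref{eq:flux} on each cell, and
\begin{equation}
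\beta(x):=(\arg Y)'(x)=\re\Omega(e^{ix})\ge0 .
\end{equation}
The mean of $\re\Omega$ over every circle $|z|=\rho<1$ is $\kappa$. By Fatou's
lemma,
\begin{equation}
\sum_{\text{cells }I}\ \int_I\beta\,dx\le2\pi\kappa .
\label{eq:budget}
\end{equation}

\subsection{Each eigenvalue uses a phase of $\pi$}
Suppose that the cell $I$ has $\ell\ge1$ eigenvalues
$\theta_1,\ldots,\theta_\ell$ in $(0,\lambda)$, with orthonormal
eigenfunctions $g_r$. Put $y_r=pg_r'$, so that $y_r'=-\theta_rpg_r$. Then
\begin{equation}
\int_I\frac{y_ry_l}{p}=\theta_r\delta_{rl},\qquad
\int_I\frac{y_r'y_l'}{p}=\theta_r^2\delta_{rl}.
\end{equation}
So the form $\int_I(y'^2-\lambda y^2)/p$ is negative definite on the
$\ell$-dimensional span of the $y_r$.

At distance $\delta$ from an endpoint where $p$ vanishes to order $2m$, we
have $y_r'=O(\delta^{2m})$ and $y_r=O(\delta^{2m+1})$. A cutoff at distance
$\delta$ therefore changes the matrix of the form by $O(\delta^{2m+1})$. It
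follows that, on some compact subinterval of $I$, the regular Dirichlet
problem for \eqref{eq:flux} has at least $\ell$ eigenvalues below $\lambda$.
By Sturm's oscillation theorem, \eqref{eq:flux} has a nonzero real solution $y$
with at least $\ell+1$ zeros in $I$.

The Wronskian $\im(\bar YY')/p=\beta|Y|^2/p$ is constant on $I$. If it were
zero, $|Y|$ would be a real solution without zeros, contradicting Sturm's
separation theorem. So $\re Y$ and $\im Y$ form a basis of solutions, and
$y=c|Y|\sin(\arg Y-\varphi)$ for real constants $c$ and $\varphi$. Since
$\arg Y$ is strictly increasing, $\int_I\beta\ge\ell\pi$. Summing over the
cells and using \eqref{eq:budget} proves \eqref{eq:count}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:spectrum}(3)}
\label{app:sharp}

For small $\eta>0$, the density $p_\eta$ of \eqref{eq:cluster} has $N-1$ short
cells and the long cell $I_\eta=(0,2\pi-(N-1)\eta)$. Let $\theta_j(\eta)$ be
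the $j$th positive eigenvalue of the long cell.

Put $c=\cos(x/2)$. At $\eta=0$ we have $Lf=f''+N\cot(x/2)f'$ on $(0,2\pi)$,
and so
\begin{equation}
-Lc^r=\mu_rc^r-\tfrac14r(r-1)c^{r-2}.
\end{equation}
Thus $-L$ preserves the span of $1,c,\ldots,c^j$, where it is symmetric with
largest eigenvalue $\mu_j$. Use this span as a trial space on $I_\eta$. The
matrices of both quadratic forms in \eqref{eq:minmax} are continuous in
$\eta$, so
\begin{equation}
\limsup_{\eta\to0}\theta_j(\eta)\le\mu_j .
\label{eq:long}
\end{equation}
The short cells add $N-1$ zero eigenvalues, and hence
$\lambda_{N-1+j}(p_\eta)\le\theta_j(\eta)$. Together with part~2, this proves
the claim.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:quadrature}}
\label{app:quadrature}

An $\ell$-dimensional space of continuous functions on a compact interval is a
\emph{Chebyshev space} if its nonzero elements have at most $\ell-1$ zeros. We
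use two classical facts \cite[Ch.~I, \S5 and Ch.~II, \S3]{ks}.
\begin{itemize}
\item[(Q1)] Given a Chebyshev space of dimension $2r$ and a finite positive
measure of full support, there is a positive measure on $r$ interior points
with the same integrals on that space.
\item[(Q2)] Given a Chebyshev space of dimension $2r+1$ and at most $r$
interior points, some nonzero, non-negative element of the space vanishes at
these points.
\end{itemize}
By Property~\ref{prop:cheb}, both apply to the lowest eigenfunctions of a
cell.

By \eqref{eq:chi}, we have $R_K(p)\ge\Lambda$ for $\Lambda>0$ as soon as some
$\alpha$ of size $K$ integrates exactly every eigenfunction with eigenvalue
below $\Lambda$.

Suppose first that $p$ has $n\ge1$ zeros, and put $\Lambda=\lambda_{2K+1-n}$.
Then $\Lambda>0$, because $K\ge n$. Let $\ell_I\ge1$ be the number of
eigenvalues of the cell $I$ below $\Lambda$, so that
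$\sum_I\ell_I\le2K+1-n$. Apply (Q1) on each cell with
$r=\lceil\ell_I/2\rceil$. The total number of nodes is an integer not
exceeding $\sum_I(\ell_I+1)/2\le K+\frac12$, as required.

Now suppose that $p>0$. Let $\mathcal C\subset\mathbb{R}^{2K-1}$ be the cone
of vectors $(\int f_r\,d\sigma)_{r\le2K-2}$ for finite positive measures
$\sigma$ on the circle. It is closed, because $f_0$ is constant and the circle
is compact. Subtract from the vector of $p$ the largest multiple of the vector
of $\delta_0$ that keeps it in $\mathcal C$. The result is a boundary point of
$\mathcal C$, represented by some $\sigma$.

A supporting hyperplane at this point gives a nonzero combination $F\ge0$ of
$f_0,\ldots,f_{2K-2}$ with $\int F\,d\sigma=0$. If $F$ had $K$ zeros, then
$F-\varepsilon$ would have $2K$ zeros for small $\varepsilon>0$, contradicting
Property~\ref{prop:cheb}. So $\sigma$ is carried by at most $K-1$ points.
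Restoring the atom at $0$ gives a rule of size $K$ that is exact on
$f_0,\ldots,f_{2K-2}$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

For part~1, take $p\propto\sin^2(Nx/2)$. It has $N$ cells of mass $1/N$. At
least $N-K$ of them contain no ancestor, and these are never visited.

Now let $K\ge N$ and $d=K+1-N$. Then
\begin{equation}
R^\ast=\mu_{2d},\qquad2K+1-N=N-1+2d .
\end{equation}
Since $n\le N$ and $N\ge2$, Proposition~\ref{prop:quadrature} gives
$R_K(p)\ge\lambda_{N-1+2d}(p)$ for every $p\in\PN$. It also gives
$R_K(p)\ge\lambda_{2K-1}(p)$ when $p>0$. All the lower bounds in parts~2 and~3
now follow from Theorem~\ref{thm:spectrum}.

For the upper bounds, take $p=p_\eta$ and any $\alpha$ of size $K$. If some
cell receives the wrong mass, then $q_t$ does not converge to $p$. Otherwise
each short cell contains an ancestor, and the long cell contains at most $d$.
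Let $g_0,\ldots,g_{2d}$ be the lowest eigenfunctions of the long cell, extended
by zero. By (Q2), some combination of them has integral zero under $\alpha$ and
positive integral under $p$. As $g_0$ is integrated correctly, there is an $r$
with $1\le r\le2d$ and
\begin{equation}
\int g_r\,d\alpha\ne0=\int g_r\,p\,dx .
\end{equation}
The function $g_r$ is bounded, and
$\int g_r\,dq_t=e^{-\theta_r(\eta)t}\int g_r\,d\alpha$. Hence
\begin{equation}
\DTV(p,q_t)\ge\frac{|\int g_r\,d\alpha|}{2\|g_r\|_\infty}\,
e^{-\theta_{2d}(\eta)t}.
\end{equation}
So $R_K(p_\eta)\le\theta_{2d}(\eta)$, and \eqref{eq:long} completes the proof.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

Put $d=K+1-N$ and
\begin{equation}
\nu=\frac{\mu_d}{12}=\frac{(K+1)^2-N^2}{48}.
\end{equation}
By Theorem~\ref{thm:spectrum}(1), $\lambda_{N-1+j}\ge\nu j/d$ for all
$j\ge d$. On $\{p>0\}$, define
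\begin{equation}
\Psi(x)=\sum_{k\ge K}e^{-\lambda_k/\nu}f_k(x)^2 .
\end{equation}
Then
\begin{equation}
\int\Psi\,p\,dx\le\sum_{j\ge d}e^{-j/d}\le\frac{d+1}{e}.
\label{eq:trace}
\end{equation}

Richter's theorem \cite[Thm.~1.24]{schm} states that the integrals of $r$
integrable functions against a positive measure are reproduced by a positive
measure with at most $r$ atoms. Apply it on $\{p>0\}$ to
$f_0,\ldots,f_{K-1},\Psi$ and the measure $p\,dx$. Since $K\ge N$, the span of
$f_0,\ldots,f_{K-1}$ contains the constants and the indicators of all cells.

If the resulting measure has $K+1$ atoms, some nonzero signed measure on these
atoms annihilates $f_0,\ldots,f_{K-1}$. It has total mass zero, so it has
weights of both signs. Choose its sign so that its integral of $\Psi$ is not
positive, and add multiples of it until one weight vanishes. We obtain an
ancestor distribution $\alpha$ of size $K$ that is exact on
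$f_0,\ldots,f_{K-1}$ and satisfies $\int\Psi\,d\alpha\le\int\Psi\,p\,dx$.

For $t\ge1/(2\nu)$, we combine \eqref{eq:chi}, Jensen's inequality and
\eqref{eq:trace}, using $\lambda_k\ge\nu$ for $k\ge K$:
\begin{equation}
4\DTV(p,q_t)^2\le e^{1-2\nu t}\int\Psi\,d\alpha\le(d+1)e^{-2\nu t}.
\end{equation}
This implies $\DTV(p,q_t)\le2\sqrt d\,e^{-\nu t}$. For $t<1/(2\nu)$, the same
bound holds because its right side exceeds $1$.
\hfill$\blacksquare$

\end{document}
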